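# Greedy Link Scheduling with Independent Fading: When It Matches Optimal Scheduling at the Mean Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Greedy Maximal Scheduling (GMS) in wireless networks whose link rates are i.i.d. over slots and independent across links, given a finite shadowing state. Sridharan and Koksal conjectured that under fading GMS supports a fraction of the capacity region of the mean-rate network, equal to the Local Pooling Factor. We show that under node-exclusive interference GMS supports the *whole* interior of that region, provided that every link rate $c$ satisfies $E[c\mid c\le\theta]\le\theta/2$ for all $\theta$, in each state. This holds on every graph, for single-hop and multi-hop traffic. The condition covers Rayleigh fading with rates linear in power, or with Shannon rates at mean SNR up to 0 dB. For any common fading law with all moments finite, we find the exact worst-case fraction of the mean-rate region that GMS supports in multi-hop node-exclusive networks. It equals one if and only if the condition holds.

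## I. Introduction

Links that share a wireless medium cannot all transmit at once, so a scheduler must choose a non-interfering set in each slot. The MaxWeight policy stabilizes all traffic inside the capacity region, with static channels [2] and with fading [3], but it solves a global optimization problem in every slot. GMS is the usual low-complexity substitute. It repeatedly picks the heaviest link that is still available.

For static channels and single-hop traffic, the worst-case efficiency of GMS is the Local Pooling Factor (LPF) $\sigma^*$ of the network [4], [5]. Under node-exclusive interference it equals one on trees, but only $2/3$ on a six-cycle. Multi-hop traffic calls for more restrictive pooling conditions [8].

Much less is known for multi-rate fading. The general guarantee under node-exclusive interference is half of the capacity region [6]. Sridharan and Koksal [1] proposed another benchmark: the capacity region $\hat\Lambda$ of the static network in which every link runs at its mean rate. Their scheduler GFS supports $\sigma^*\hat\Lambda$ by keeping, at each link, a virtual queue for every network state. They conjectured that plain GMS also supports $\sigma^*\hat\Lambda$.

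In this paper we show that sufficiently spread-out independent fading removes the factor $\sigma^*$ altogether. For a rate $g$ with law $F$, put

$$\gamma_\kappa(F)=\frac{1}{Eg}\,\inf_{\theta\ge0}E\Big[g\,1_{\{g>\theta\}}+\frac{\theta}{\kappa}\,1_{\{g\le\theta\}}\Big].\tag{1}$$

Suppose that the rates are independent multiples of copies of $g$, drawn afresh in each slot, and that the interference degree is at most $\kappa$. We prove that GMS supports the interior of $\gamma_\kappa(F)\hat\Lambda$, whatever the topology. Node-exclusive interference has $\kappa=2$, and $\gamma_2(F)=1$ for every law with a nonincreasing density on $(0,\infty)$. For such laws, *greedy scheduling with fading carries any traffic that optimal scheduling carries, with slack, at the mean rates*.

We then show that (1) is exact when $F$ has all moments finite. We do so for single-hop networks with shadowing states, where the benchmark uses the mean rates in each state, and for multi-hop node-exclusive networks without shadowing.

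## II. System Model

The network is a graph $\mathcal G=(\mathcal V,\mathcal E)$ whose edges are links. Link $l$ interferes with the links in a set $\mathcal I_l\not\ni l$, and interference is symmetric. A *schedule* is a set of pairwise non-interfering links. Let $\mathcal P$ be the convex hull of the indicator vectors of schedules. The *interference degree* is at most $\kappa\ge1$ if no $\mathcal I_l$ contains a schedule with more than $\kappa$ links. Under node-exclusive interference, links interfere when they share a node, and we may take $\kappa=2$.

In each slot the network is in state $j\in\{1,\dots,J\}$ with probability $\pi^j$. **Given $j$, the rates $c_l\ge0$ are independent**, with laws $F_l^j$ and means $c_l^j$. Thus $j$ can describe arbitrarily correlated shadowing, while $F_l^j$ describes fast fading. Point masses give the channel model of [1], and $J=1$ gives independent fading. With $\bar c_l=\sum_j\pi^jc_l^j$, define

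$$\hat\Lambda=\{\phi\ge0:\ \phi_l\le\bar c_lx_l\ \ \forall l,\text{ for some }x\in\mathcal P\},$$

$$\bar\Lambda=\Big\{\phi\ge0:\ \phi_l\le\sum_j\pi^jc_l^jx_l^j\ \ \forall l,\text{ for some }x^1,\dots,x^J\in\mathcal P\Big\}.$$

The set $\bar\Lambda$ is the capacity region when only the fast fading is averaged out. We have $\hat\Lambda\subseteq\bar\Lambda$, with equality if $J=1$. The capacity region $\Lambda$ of the fading network itself can be larger than both.

Given weights $W\ge0$, the greedy rule scans the links by decreasing weight, breaking ties in a fixed order. It selects each link that interferes with no link already selected. Write $S(W)$ for the result and $G(W)=\sum_{l\in S(W)}W_l$. Induction along the scan gives the following characterization.

**(G)** $S(W)$ is the unique schedule in which every excluded link interferes with an earlier selected link.

We write $w\circ c$ for the componentwise product, and consider two traffic models with real-valued queues.

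- *Single-hop.* Link $l$ has a queue $q_l$ and arrivals $A_l(t)$ of mean $\lambda_l$. GMS uses the schedule $S=S(q(t)\circ c(t))$, and $q_l(t+1)=[q_l(t)+A_l(t)-c_l(t)1_{\{l\in S\}}]^+$.
- *Multi-hop.* Node $v$ has a queue $q_v^d$ for each destination $d$, with $q_d^d=0$. Arrivals of mean $\lambda_v^d$ join at the end of the slot. Link $l=uv$ has backpressure $w_l=\max_d|q_u^d-q_v^d|$, and GMS uses $S(w\circ c(t))$. A selected link with $w_l>0$ moves $c_l(t)$ units of a maximizing commodity from the longer queue to the shorter, or less if the sender runs out.

Except in Theorem 2, the triples (arrivals, state, rates) are i.i.d. over slots. They always have finite second moments. Within a slot, the arrivals may depend on the channel.

Single-hop traffic is *strictly inside* a set $\mathcal A$ if $\lambda+\epsilon\mathbf 1\in\mathcal A$ for some $\epsilon>0$. Multi-hop traffic is strictly inside $\mathcal A$ if the demands $\lambda_v^d+\epsilon$, $v\ne d$, can be routed with a vector of link loads in $\mathcal A$. GMS is *stable* if the time-averaged expected backlog stays bounded from every initial state. It is *unstable* if, from some initial state, the backlog grows linearly with positive probability.

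Among related work, Reddy, Sanghavi and Shakkottai [7] analyze GMS through a fading LPF, which depends jointly on the graph and the channel distribution. They work mainly with ON/OFF links and show that fading can help or hurt. Joo et al. [9] give a distributed greedy scheduler for fading channels. These guarantees are stated as fractions of $\Lambda$. No fraction of $\Lambda$ below one contains $\hat\Lambda$, because the two regions have the same intercepts on the axes. Gamarnik and Goldberg [10] analyze the greedy rule with i.i.d. weights on regular graphs of large girth.

Our one-slot bound uses critical values as in Lucier and Borodin [11], and the sharing of gains as in Devanur, Jain and Kleinberg [12]. Its closest predecessor is Lemma 5.7 of Kaplan, Naori and Raz [13], a tight bound for greedy matching on a random sample of the edges. That lemma corresponds to (1) with $\kappa=2$ and ON/OFF rates. Our converse uses a dense core with pendant links, a shape that goes back to Dyer and Frieze [14].

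### A. Performance of GMS without Assumptions on the Fading

We first show that the conjecture of [1] needs some hypothesis. The next lemma will also be used in Section III-B.

**Lemma 1.** *In a single-hop network let $\nu_l=E[c_l1_{\{l\in S(c)\}}]$, and let $\epsilon>0$. Then GMS is unstable for some arrivals of mean $\nu+\epsilon\mathbf 1$. If $c$ takes finitely many values and interfering links never have the same positive rate, the arrivals can be taken constant.*

*Proof.* Put $\mu_l(t)=c_l(t)1_{\{l\in S(c(t))\}}$. With arrivals $\mu(t)+\epsilon\mathbf 1$, equal positive queues stay equal and grow by $\epsilon$ per slot. This device is also used in [1], [5].

For the second claim, (G) gives a $\delta\in(0,1)$ such that GMS offers the service $\mu(t)$ whenever $0<\max_lq_l\le(1+\delta)\min_lq_l$. Start all queues at $Q$ and use constant arrivals. By the strong law of large numbers, for large $Q$ the event

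$$\Big\|\sum_{\tau<t}(\nu-\mu(\tau))\Big\|_\infty\le\frac\delta3(Q+\epsilon t)\quad\text{for all }t$$

has positive probability. On this event, induction shows that every $q_l(t)$ lies between $(1-\delta/3)(Q+\epsilon t)$ and $(1+\delta/3)(Q+\epsilon t)$. ∎

Now take a three-link path under node-exclusive interference, so that $\sigma^*=1$. Let the rate vectors $(11,10,0)$, $(0,10,11)$ and $(10,11,10)$ be equally likely. This is a perturbation of Example B of [7]. Here $\nu_l=11/3$ for each link and $\bar c=(7,31/3,7)$. Constant arrivals of 4 per link are strictly inside $\hat\Lambda$, since $4/7+12/31<1$. By Lemma 1, they make GMS unstable.

## III. Greedy Scheduling with Independent Fast Fading

### A. Performance Analysis of GMS

We begin by defining the region that GMS will be shown to support.

**Definition 1.** For $g\sim F$ and $a,b\ge0$, let

$$R_F(a,b)=\inf_{\theta\ge0}E\big[a\,g\,1_{\{g>\theta\}}+b\,\theta\,1_{\{g\le\theta\}}\big].$$

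A pair of vectors $a,b\in\mathbb R_+^{\mathcal E}$ is *admissible* if

$$a_k+\sum_{l\in\mathcal I_k}b_l\le1\quad\text{for every link }k.\tag{2}$$

The region $\Gamma$ consists of all $\phi\ge0$ for which there are admissible pairs $(a^j,b^j)$ with

$$\phi_l\le\sum_j\pi^jR_{F_l^j}(a_l^j,b_l^j)\quad\text{for every link }l.$$

Thus $R_F(1,1/\kappa)=\gamma_\kappa(F)Eg$. We set $\gamma_\kappa=1$ for the point mass at zero. The constant $\gamma_\kappa(F)$ lies in $[1/\kappa,1]$ and is unchanged when $g$ is rescaled. Subtracting $Eg$ from the expectation in (1) shows that $\gamma_\kappa(F)=1$ if and only if

$$E[g1_{\{g\le\theta\}}]\le\frac\theta\kappa P(g\le\theta)\quad\text{for all }\theta\ge0.\tag{3}$$

We call such a law *$\kappa$-diffuse*.

**Theorem 1.** *In the model of Section II, GMS is stable for all single-hop or multi-hop traffic strictly inside $\Gamma$. If the interference degree is at most $\kappa$, then*

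$$\Gamma\supseteq\gamma\bar\Lambda\supseteq\gamma\hat\Lambda,\qquad\gamma=\min_{l,j}\gamma_\kappa(F_l^j).$$

**Corollary 1.** *In the same model, suppose that interference is node-exclusive and every $F_l^j$ is 2-diffuse. Then, on every graph, GMS is stable for all traffic strictly inside $\bar\Lambda$, and hence for all traffic strictly inside $\hat\Lambda$.*

For these channels, Corollary 1 proves the conjecture of [1] with $\sigma^*$ replaced by one. The links may have different means and different laws, none of which the scheduler needs to know.

We prove Theorem 1 by bounding the expected greedy weight in one slot and then applying a drift argument.

**Lemma 2.** *For all $w\in\mathbb R_+^{\mathcal E}$ and $\phi\in\Gamma$, we have $E\,G(w\circ c)\ge w\cdot\phi$.*

*Proof.* We condition on the state and drop its index. Let $(a,b)$ be admissible, $W=w\circ c$ and $S=S(W)$.

Fix $l$ and run the greedy rule with $l$ deleted. Let $k(l)$ be the first link of $\mathcal I_l$ selected in this run, and let $\theta_l=W_{k(l)}$. If there is no such link, set $\theta_l=0$. Both $k(l)$ and $\theta_l$ are determined by the other weights $W_{-l}$.

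The runs with and without $l$ agree until $l$ is scanned. Hence $l\notin S$ exactly when $k(l)$ exists and precedes $l$, and in that case $k(l)\in S$. Define

$$Y_l=a_lW_l1_{\{l\in S\}}+b_l\theta_l1_{\{l\notin S\}}.$$

Charging the second term to $k(l)$ and using (2) gives

$$\sum_lY_l\le\sum_{k\in S}W_k\Big(a_k+\sum_{l\in\mathcal I_k}b_l\Big)\le G(W).\tag{4}$$

Suppose $w_l>0$, condition on $W_{-l}$, and put $\theta=\theta_l/w_l$. By independence, $c_l$ still has law $F_l$. The event $\{l\in S\}$ is either $\{c_l>\theta\}$ or $\{c_l\ge\theta\}$. In the first case, Definition 1 gives

$$E[Y_l\mid W_{-l}]\ge w_lR_{F_l}(a_l,b_l).$$

In the second case the same bound follows by letting the threshold in Definition 1 increase to $\theta$. If $\theta=0$, both cases give $a_lw_lEc_l$. The bound is trivial when $w_l=0$. Taking expectations in (4) and averaging over the state proves the lemma. ∎

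*Proof of Theorem 1.* Throughout, $\|\cdot\|$ is the Euclidean norm. For single-hop traffic with $\lambda+\epsilon\mathbf 1\in\Gamma$, let $B=\sum_lE[A_l^2+c_l^2]$. Squaring the queue recursion and applying Lemma 2 with $w=q$ gives

$$E\big[\|q(t+1)\|^2-\|q\|^2\mid q(t)=q\big]\le B+2q\cdot\lambda-2E\,G(q\circ c)\le B-2\epsilon\sum_lq_l.$$

Summing over $t$ shows that the long-run average expected backlog is at most $B/(2\epsilon)$.

For multi-hop traffic, consider a queue with offered output $o$ and offered input $i$, including arrivals. Its next value is at most $[q-o]^++i$, whose square is at most $q^2+o^2+i^2+2q(i-o)$. Summing over the queues bounds the drift of $\|q\|^2$ by

$$B'+2\sum_{v,d}q_v^d\lambda_v^d-2E\,G(w\circ c)$$

for a constant $B'$. Let $f_{uv}^d$ be a flow for the demands $\lambda_v^d+\epsilon$ with link loads $\phi\in\Gamma$. Flow conservation and Lemma 2 give

$$\sum_{v,d}q_v^d(\lambda_v^d+\epsilon)=\sum_{u,v,d}f_{uv}^d(q_u^d-q_v^d)\le w\cdot\phi\le E\,G(w\circ c).$$

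The drift is therefore at most $B'-2\epsilon\sum_{v,d}q_v^d$, and stability follows as before.

Finally, $(x,x/\kappa)$ is admissible whenever $x$ is the indicator of a schedule. Indeed, a scheduled link has no scheduled interferer, and any other link has at most $\kappa$. By linearity, $(x,x/\kappa)$ is admissible for all $x\in\mathcal P$. Since

$$R_{F_l^j}(x_l,x_l/\kappa)=x_l\,\gamma_\kappa(F_l^j)\,c_l^j,$$

we obtain $\Gamma\supseteq\gamma\bar\Lambda$. ∎

Physical channels have memory. The next result allows dependence over time and gives rate stability.

**Theorem 2.** *Consider single-hop traffic strictly inside $\Gamma$. Suppose that arrivals, states and rates are jointly stationary and ergodic, with the one-slot law of Section II, and that no $F_l^j$ has an atom in $(0,\infty)$. Then $q(t)/t\to0$ almost surely under GMS.*

*Proof.* Let $M(t)=\|A(t)\|+\|c(t)\|$ and $h_t(w)=w\cdot A(t)-G(w\circ c(t))$. Fix a unit vector $u\ge0$. By Lemma 2, $Eh_t(u)\le-\epsilon$.

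The positive entries of $u\circ c(t)$ are almost surely distinct. Under a small change of $u$, the corresponding links keep their order and precede all other links, whose weights are small. Thus $h_t$ is almost surely continuous at $u$. Also $|h_t|\le M(t)$ on unit vectors. By dominated convergence and compactness, the nonnegative unit vectors have a finite relatively open cover $U_1,\dots,U_m$ such that each $h_t^i=\sup_{u\in U_i}h_t(u)$ has mean at most $-\epsilon/2$.

Work on the almost sure event on which the ergodic averages of $h^i$, $M$ and $M^2$ converge to their means. Fix $\eta>0$, and let $t'=\lceil(1+\delta)t\rceil$ for a small $\delta>0$. For large $t$, the queue vector moves by at most $2\delta t\,EM$ during $[t,t']$. Choose $\delta$ so that this is at most $\eta t/2$. By the Lebesgue number lemma, we can also ensure that if $\|q(t)\|\ge\eta t$, then $q(\tau)/\|q(\tau)\|$ stays in a single $U_i$ for $\tau\in[t,t']$. In that case

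$$\|q(\tau+1)\|-\|q(\tau)\|\le\frac{\|q(\tau+1)\|^2-\|q(\tau)\|^2}{2\|q(\tau)\|}\le h_\tau^i+\frac{M(\tau)^2}{\eta t}.$$

The sum of the right side over $[t,t')$ is at most $-\epsilon\delta t/2+o(t)$. So, whether or not $\|q(t)\|\ge\eta t$, for all large $t$ we have

$$\|q(t')\|\le\max\{\|q(t)\|,2\eta t\}.$$

Iterating, and adding the movement within one interval, gives $\limsup_t\|q(t)\|/t\le3\eta$. Now let $\eta\to0$. ∎

### B. Exactness of the Guarantee

Let $F$ have mean one. An *$F$-network* is one in which $F_l^j$ is the law of $c_l^jg$ with $g\sim F$. The means $c_l^j\ge0$ are arbitrary.

**Theorem 3.** *Let $F$ have mean one and all moments finite. Let $\kappa\ge2$ be an integer and let $\gamma'>\gamma_\kappa(F)$.*

*(a) There is a single-hop $F$-network of interference degree at most $\kappa$ in which GMS is unstable for some traffic strictly inside $\gamma'\bar\Lambda$. For $\kappa=2$ the interference is node-exclusive. The arrivals may depend on the current channel, but can be taken constant if $F$ has finite support.*

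*(b) For $\kappa=2$, there is a multi-hop node-exclusive $F$-network with $J=1$, one source and one destination, in which GMS is unstable for constant arrivals strictly inside $\gamma'\hat\Lambda$.*

Together with Theorem 1, this gives an exact answer.

**Corollary 2.** *For $F$ as in Theorem 3, under node-exclusive interference, $\gamma_2(F)$ is the largest fraction of $\bar\Lambda$ that GMS supports in all single-hop $F$-networks. It is also the largest fraction of $\hat\Lambda$ that GMS supports in all multi-hop $F$-networks with $J=1$. These fractions equal one if and only if $F$ is 2-diffuse.*

Both parts of Theorem 3 use the following *block*. Take $\kappa$ groups of $n$ points each. Every point has its own *outer link*, of mean rate one. Every choice of one point from each group defines a *core link*, and all core links have the same mean rate. Two links interfere when they share a point.

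The outer links form a schedule of mean rate $\kappa n$. For $\kappa=2$ the block is $K_{n,n}$ with a pendant edge at each vertex, under node-exclusive interference. We first show that the block realizes (1) when the queue weights are nearly equal. We then build networks that keep the weights nearly equal.

**Lemma 3.** *For $F$ as in Theorem 3 and $\gamma''>\gamma_\kappa(F)$, there are $\delta>0$, a block, and a function $\Psi$ of its rates with $E\Psi\le\gamma''\kappa n$, such that the following holds.*

*Choose any factors $u_l\in[1,1+\delta]$ and at most two exceptional points. At each exceptional point, delete the outer link and any set of core links through that point. Then the greedy schedule for the weights $u_lc_l$ has total rate at most $\Psi$. All these choices may depend on the rates.*

*Proof.* *Step 1: parameters.* The expectation in (1) is right-continuous in $\theta$, so it is less than $\gamma''$ at some $\theta>0$. Put $\theta'=(1+\delta)^3\theta$, and fix $\delta>0$ so small that

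$$E[g1_{\{g>\theta\}}]+(1+\delta)^2\frac\theta\kappa P(g\le\theta')+\theta\big(\delta+\kappa P(\theta<g\le\theta')\big)<\gamma''.\tag{5}$$

Let $p(z)=P(g>z)$ and $T(z)=E[g1_{\{g>z\}}]$. We claim that there is a sequence of pairs $(n,z)$, with $n\to\infty$ and $z>0$, along which

$$n^{\kappa-1}p(z)\to\infty,\qquad n^{\kappa-1}T((1+\delta)z)/z\to0.\tag{6}$$

If $g$ is bounded, fix $z$ with $z<\operatorname{ess\,sup}g\le(1+\delta)z$. Otherwise $T$ is positive and decays faster than every power. Hence $r=T((1+\delta)z)/T(z)$ tends to zero along some sequence $z\to\infty$. Since $T(z)-T((1+\delta)z)\le(1+\delta)z\,p(z)$, we get $T((1+\delta)z)/z=O(r\,p(z))$. The choice $n=\lceil(p(z)\sqrt r)^{-1/(\kappa-1)}\rceil$ then gives (6).

Give the core links mean rate $(1+\delta)\theta/z$. Call a core link *strong* if its rate exceeds $(1+\delta)\theta$, and *excessive* if its rate exceeds $(1+\delta)^2\theta$. Call an outer link *low* if its rate is at most $\theta$, *high* if its rate exceeds $\theta'$, and *middle* otherwise. For any factors $u_l$:

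- strong core links are scanned before low outer links;
- high outer links are scanned before non-excessive core links.

By (6), the total rate of the excessive links and their number $X$ both have expectation $o(n)$.

*Step 2: few low links are selected.* Consider the event that every choice of at least $\delta n$ points from each group contains a strong core link. It fails with probability at most $2^{\kappa n}\exp(-\delta^\kappa n^\kappa p(z))$, which is $o(1)$ by (6).

Let $L_i$ be the number of selected low links in group $i$. The points of these links contain no strong core link. Such a link would not have been deleted, and would have been scanned while all its points were free. So on the event above, $\min_iL_i<\delta n$.

Let $H_i$ and $M_i$ count the high and middle links of group $i$ before any deletion, and let $K_i$ be the number of these that are selected. A high link at a non-exceptional point can be blocked only by an excessive link. Hence

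$$H_i-X-2\le K_i\le H_i+M_i.$$

Every non-exceptional point lies on exactly one selected link. If $N$ core links are selected, this gives $n-2\le N+K_i+L_i\le n$ for each $i$. Comparing group $i$ with a group that minimizes $L_k$, we obtain on the event above

$$L_i\le\delta n+\max_{k,k'}|H_k-H_{k'}|+\sum_kM_k+X+4.$$

Let $\bar L$ equal the right side on that event, and $n$ otherwise. The $H_k$ are identically distributed binomial variables, so

$$E\bar L\le n\big(\delta+\kappa P(\theta<g\le\theta')\big)+o(n).$$

*Step 3: the total rate.* A selected non-excessive core link cannot use a non-exceptional point whose outer link is high. So at most $n-H_1+2$ such links are selected. The total selected rate is therefore at most

$$\Psi=\sum_{l\text{ outer}}c_l1_{\{c_l>\theta\}}+(1+\delta)^2\theta\,(n-H_1+2)+\kappa\theta\bar L+\sum_{l\text{ excessive}}c_l.$$

The ratio $E\Psi/(\kappa n)$ is at most the left side of (5) plus $o(1)$. Taking $n$ large along the sequence proves the lemma. ∎

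*Proof of Theorem 3(a).* Apply Lemma 3 with $\gamma_\kappa(F)<\gamma''<\gamma'$. Let the links of the network be all $\kappa$-subsets of a set of $\kappa^2n$ elements, and let two links interfere when they intersect. The interference degree is at most $\kappa$. For $\kappa=2$ this is a complete graph with node-exclusive interference.

Embed the block by giving each outer link $\kappa-1$ private elements. Multiply its mean rates by factors in $[1,1+\delta]$ so that no ratio of the means of two distinct links is a ratio of positive atoms of $F$. Only countably many ratios are forbidden, so the factors can be arbitrarily close to one. Positive rates are now almost surely distinct. By Lemma 3 we may choose the factors so that, with equal queues, the expected total greedy rate is less than $\gamma'\kappa n$.

The state is a uniformly random permutation of the elements. It determines where the block is placed, and all other links have rate zero. Links of rate zero are scanned last and carry nothing. By symmetry, the vector $\nu$ of Lemma 1 is therefore constant, with entries less than $\gamma'\kappa n/|\mathcal E|$.

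Scheduling the outer links in every state shows that $(\kappa n/|\mathcal E|)\mathbf 1\in\bar\Lambda$. Thus $\nu+\epsilon\mathbf 1$ is strictly inside $\gamma'\bar\Lambda$ for small $\epsilon$, and Lemma 1 gives both claims. ∎

*Proof of Theorem 3(b).* *Step 1: the network.* Take the block of Lemma 3 for some $\gamma''\in(\gamma_2(F),\gamma')$. It is bipartite, with $2n$ left nodes and $2n$ right nodes. Join a source $s$ to all left nodes, and a destination $d$ to all right nodes, by *feeder* links of mean rate $C$. The source receives constant arrivals $\lambda\in(2n\gamma'',2n\gamma')$.

In the mean-rate network, activate each of the $4n$ feeders alone for a fraction $1/C$ of the time, and the outer links for the rest. This carries a flow of $2n(1-4n/C)$. The network is connected, so for large $C$ the traffic is strictly inside $\gamma'\hat\Lambda$.

*Step 2: a test function.* Let $U$ consist of $s$ and the left nodes. Fix $\rho\in(0,1/8)$ with $(1+4\rho)/(1-4\rho)\le1+\delta$, and define

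$$y=\frac1{|U|}\sum_{v\in U}q_v,\qquad e=q-y\mathbf 1_U,\qquad D=\|e\|,\qquad Z=(D/\rho-y)^+,$$

$$\Phi(q)=2y-\sqrt{y^2+3Z^2}.$$

The function $\Phi$ is Lipschitz, positively homogeneous, and continuously differentiable where $y>0$. Also $\Phi\le y$, and $\Phi>0$ implies $D<2\rho y$.

Fix $q$ with $\Phi(q)>0$. Let $\Delta$ and $\Delta y$ be the one-slot increments of $q$ and $y$. Note that $\|\Delta\|\le\lambda+2\sum_lc_l$.

*Step 3: the drift of $y$.* Every block link has backpressure in $[(1-4\rho)y,(1+4\rho)y]$, directed from left to right. At most two feeders are selected, one at $s$ and one at $d$. By (G), the selected block links form the greedy schedule of the block after the nodes used by those feeders are deleted. So Lemma 3 applies. Feeders do not change $y$, and hence

$$E\Delta y\ge\epsilon:=(\lambda-2n\gamma'')/|U|>0.\tag{7}$$

*Step 4: the drift of $D$.* Suppose $Z>0$, that is, $D>\rho y$. Let $w^*$ be the largest backpressure on a feeder. Then

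$$D\le\|q-q_s\mathbf 1_U\|\le2\sqrt n\,w^*.$$

The greedy schedule contains a heaviest link, so $E\,G(w\circ c)\ge Cw^*\ge C\rho y/(2\sqrt n)$.

A selected link moves at least $\min\{c_l,w_l\}$ units, and $w_l\min\{c_l,w_l\}\ge w_lc_l-c_l^2$. Also $q_s\le2y$. Using $e\cdot\Delta=q\cdot\Delta-y|U|\Delta y$ and (7), we get

$$E[e\cdot\Delta]\le E[q\cdot\Delta]\le2\lambda y-\frac{C\rho}{2\sqrt n}\,y+\sum_lEc_l^2.\tag{8}$$

Choose $C$ large enough that also $C\rho/(2\sqrt n)\ge2\lambda+1$. The right side of (8) is then negative for all large $y$.

*Step 5: linear growth.* Put $r=\sqrt{y^2+3Z^2}\ge y$. Since $\nabla D=e/D$, (7) and (8) give, for large $y$,

$$\nabla\Phi(q)\cdot E\Delta=\Big(2-\frac yr+\frac{3Z}r\Big)E\Delta y-\frac{3Z}{r\rho D}\,E[e\cdot\Delta]\ge\epsilon,$$

where the last term is absent if $Z=0$. The gradient is bounded, homogeneous of degree zero, and uniformly continuous near the compact set $\{y=1,\ D\le2\rho\}$. By dominated convergence there is a $Q_0>0$ such that

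$$E[\Phi(q+\Delta)-\Phi(q)]\ge\epsilon/2\quad\text{whenever }\Phi(q)\ge Q_0.$$

Start from $(Q_0+Q)\mathbf 1_U$, and let $m(t)$ be the martingale part of $\Phi(q(t))$. Its increments have variance at most a constant $K$ that does not depend on $Q$. The maximal inequality on dyadic time intervals gives

$$P\big(m(t)\le-Q-\epsilon t/4\text{ for some }t\big)\le\sum_{k\ge0}\frac{K2^{k+1}}{(Q+\epsilon2^k/4)^2},$$

which is less than $1/2$ for large $Q$. Outside this event, induction gives $y(t)\ge\Phi(q(t))\ge Q_0+\epsilon t/4$ for all $t$. ∎

## IV. Examples

A law with a nonincreasing density on $(0,\infty)$ satisfies (3) with $\kappa=2$. So does a finite-state law with nonincreasing probabilities on $\{0,1,\dots,m\}$. A density that is strictly increasing near zero violates (3). The standard fading models are therefore classified as follows.

| Fading and rate | Density of the rate, up to scale | 2-diffuse |
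|---|---|---|
| Rayleigh, linear in power | $e^{-x}$ | always |
| Nakagami-$m$, linear in power | $x^{m-1}e^{-x}$ | iff $m\le1$ |
| Rician with factor $K$, linear in power | $e^{-x}I_0(2\sqrt{Kx})$ | iff $K\le1$ |
| Rayleigh, Shannon rate at mean SNR $\zeta$ | $\exp(x-e^x/\zeta)$ | iff $\zeta\le1$ |

In the Rician case, the bound $I_1(z)\le zI_0(z)/2$ shows that the logarithmic derivative of the density is at most $K-1$, with equality at zero. Within the Nakagami family, Rayleigh fading lies exactly at the threshold of Corollary 2.

Beyond the threshold the guarantee declines gradually. For Shannon rates at 10, 20 and 30 dB, numerical evaluation of (1) gives $\gamma_2\approx0.88$, $0.74$ and $0.66$. For exponential rates it gives $\gamma_3\approx0.94$ and $\gamma_5\approx0.74$, compared with $1/3$ and $1/5$ for constant rates.

The region $\Gamma$ also captures gains beyond $\hat\Lambda$. Suppose that the rates are independent and exponential, and that $|\mathcal I_l|\le N$ for all $l$, with $N\ge3$. Take $a_l=1/\ln N$ and $b_l=(1-a_l)/N$, and split the infimum in Definition 1 at $\theta=\bar c_l(\ln N-2\ln\ln N)$. This gives every link the rate $(1-o(1))\bar c_l\ln N/N$ as $N\to\infty$. For $N+1$ identical, mutually interfering links, no scheduler does asymptotically better.

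## V. Conclusion

With conditionally independent 2-diffuse fading and node-exclusive interference, plain GMS supports the whole interior of the mean-rate capacity region on every graph. This is more than was conjectured in [1], although the conjecture fails for arbitrary correlated fading. For any common fading law with all moments finite, formula (1) is the exact worst-case guarantee in the two network classes of Theorem 3.

We have not shown that GMS attains the larger region $\Lambda$. For single-hop networks with $J=1$, we have shown that the diffuse condition is sufficient but not that it is necessary. In that class our results establish the conjecture whenever $\sigma^*\le\min_l\gamma_\kappa(F_l)$, and they do not decide the remaining cases.
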